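\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}
\usepackage[a4paper,includeheadfoot,margin=2.54cm]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
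\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\title{Optimal Dimension Reduction and Honest Risk Bounds for Sparse
Multi-Index Models with Unknown Active Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Steffen (arXiv:2303.13474) showed that a sparse multi-index model
can be fitted without knowing its active dimension $d^*$ at no cost in the
rate of the excess risk. We determine what is achievable for the dimension
reduction itself and for data-driven bounds on that risk. The model is
well specified with $d^*\le D$ for a fixed $D$, known sparsity $s\in(D,p]$ and
known Sobolev regularity $\alpha>D/2$. Covariates and indices are bounded with
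an otherwise arbitrary unknown law, the noise is sub-exponential, and
$\ell=s\log(pn)\le n^{1-\kappa}$ for some $\kappa>0$. If a dimension reduction
matrix is judged by the prediction risk it gives away, its minimax rate is
$\rho_{d^*}$, where $\rho_d=(\sqrt{\ell}/n)^{4\alpha/(4\alpha+d)}+\ell/n$. This
rate is attained without knowing $d^*$ and can be polynomially faster than the
rate for the regression function. In contrast, an honest bound on the excess
risk must pay $\rho_D$, which is also the minimax rate for testing the active
dimension. As a result, honest bounds fail to adapt to a dimension $d<D$
exactly when $n^{(2d-D)/(2\alpha+d)}\ll\ell\ll n^{D/(2\alpha+D)}$.
\end{abstract}

\noindent\textbf{Keywords:} multi-index model, minimax lower bound, dimension
reduction, sparsity, honest confidence set

\section{Introduction\label{sec:intro}}

Suppose we observe $n$ independent copies $(\X_i,Y_i)$ of a pair
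$(\X,Y)\in\R^p\times\R$ with
\[
Y=F(\X)+\eps,\qquad\E[\eps|\X]=0,
\]
where $p$ may be much larger than $n$. The multi-index model \citep{li1991}
makes the estimation of $F$ feasible by postulating
\begin{equation}
F=f^*(\Theta^*\cdot)\label{eq:model}
\end{equation}
with a small \emph{active dimension} $d^*$, a \emph{dimension reduction matrix}
$\Theta^*\in\R^{d^*\times p}$ having at most $s$ non-zero entries, and a
\emph{link function} $f^*$ of Sobolev regularity $\alpha$. Extending
\citet{alquier2013}, \citet{steffen2023} proved an oracle inequality for a
PAC-Bayes estimator $\hat F=\hat f(\hat\Theta\cdot)$. By his Corollary 5, if
$\alpha>d^*+2$ and $\Theta^*\X$ is bounded with a bounded density, the excess
risk $\cE(\hat F)\coloneqq\|\hat F-F\|^2$, with the norm of $L^2(\P^{\X})$, is at
most of order
\[
\psi_{d^*}\coloneqq n^{-\frac{2\alpha}{2\alpha+d^*}}+\frac{\ell}{n},
\qquad\ell\coloneqq s\log(pn),
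\]
up to a logarithmic factor in the first term. The estimator does not use $d^*$.

One would like to strengthen this in two ways. First, the object of interest is
often the reduction $\hat\Theta$. The prediction risk lost by replacing $\X$
with $\Theta\X$ is
\[
\cL(\Theta)\coloneqq\inf_{g\text{ measurable}}\|F-g(\Theta\cdot)\|^2
=\E\big[(\E[Y|\X]-\E[Y|\Theta\X])^2\big].
\]
This loss is meaningful without any identifiability condition. Since
$\cL(\hat\Theta)\le\cE(\hat F)$, the oracle inequality yields a rate for it,
and we ask for the best possible one. Second, the bound $\psi_{d^*}$ cannot be
evaluated when $d^*$ is unknown. We ask whether it can be replaced by a bound of
the same order which is computed from the data and is valid for all $d^*\le D$.

\medskip

For fixed $D$, $\alpha>D/2$, $D<s\le p$ and $\ell\le n^{1-\kappa}$, and under the
boundedness and moment conditions of Assumption~\ref{ass:model}, both questions
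are answered by
\begin{equation}
\rho_d\coloneqq\Big(\frac{\sqrt{\ell}}{n}\Big)^{\frac{4\alpha}{4\alpha+d}}
+\frac{\ell}{n}.\label{eq:rho}
\end{equation}
The minimax rate for $\cL$ is $\rho_{d^*}$, and it is attained without knowledge
of $d^*$ by a matrix with at most $d^*$ rows. It is faster than $\psi_{d^*}$
whenever $\ell\ll n^{d^*/(2\alpha+d^*)}$. Note that the sparsity enters the
nonparametric term of \eqref{eq:rho}, so that the costs of $\Theta^*$ and $f^*$
no longer add. A data-driven bound on the excess risk can be made accurate up to
a factor $3$ and an additive term of order $\rho_D$. This term cannot be avoided
even if $d^*<D$, and for intermediate sparsities it exceeds $\psi_{d^*}$ by a
power of $n$. In this sense the unknown active dimension does have a price.

\medskip

Estimators of the row space of $\Theta^*$ and of $d^*$, such as those of
\citet{hristache2001}, \citet{xia2002} and \citet{dalalyan2008}, are analysed
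for fixed $p$ and links which depend on every direction in a non-degenerate way.
Specification tests for index models in fixed dimension go back to
\citet{fan1996}, see also \citet{stute2005}. We are not aware of earlier minimax
rates for $\cL$, for tests of the active dimension or for honest risk bounds in
the sparse model \eqref{eq:model} with a nonparametric link.

The closest work on the second question is \citet{hoffmann2002}, who study
data-driven accuracy statements in white noise of fixed dimension when the signal
may depend on a subset of the coordinates. That such statements are limited by a
testing rate is a general principle, see \citet{robins2006}, \citet{bull2013}
and, for sparse linear models, \citet{nickl2013}. The first term of
\eqref{eq:rho} has the form found by \citet{ingsterlepski2003} for detecting a
signal in one of $\e^{\ell}$ independent white noise channels, and rates of this
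type govern variable selection in \citet{ingster2014}. Nearly orthogonal rotated
bumps are used for pointwise lower bounds in index models by \citet{lepski2014}
and \citet{serdyukova2026}.

Our lower bounds use the second moment method of \citet{ingster2003}. The work
lies in embedding $\e^{c\ell}$ almost orthogonal channels in one bounded design
in such a way that no matrix with $D$ rows serves two of them. Our upper bounds
combine risk estimation on a second sample, as in \citet{robins2006}, with
differences of penalised least squares criteria, as used for testing by
\citet{shang2013}. They require no density of the design and allow an unknown,
non-constant noise variance.

\medskip

Section~\ref{sec:construction} describes the procedures and
Section~\ref{sec:results} contains the upper and lower bounds. All proofs are
collected in Section~\ref{sec:proofs}.

\section{Construction of the procedures\label{sec:construction}}

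We fix an integer $D\ge1$, a regularity $\alpha>D/2$ and constants $K\ge1$,
$B\ge2$ and $\xi,\sigma,\Gamma,C>0$, and refer to them as the \emph{fixed
parameters}. Throughout, $D<s\le p$. For $d\le D$ let $\|\cdot\|_\alpha$ be the
norm of the Sobolev space $H^\alpha(\R^d)$, that is
$\|f\|_\alpha^2=\int(1+|t|^2)^\alpha|\mathcal Ff(t)|^2\dd t$ with the unitary
Fourier transform $\mathcal F$ and the Euclidean norm $|\cdot|$. Functions in the
unit ball of $H^\alpha(\R^d)$ are uniformly bounded and uniformly H\"older
continuous. We take $C$ so large that $\|f\|_\alpha\le\xi$ implies
$\|f\|_\infty\le C$.

The sample is split into two halves. This changes the rates by bounded factors
only, so in this section and in the proofs of the upper bounds $n$ denotes the
size of each half. Functions are identified with their vectors of values on the
half under consideration, and
$\langle g,g'\rangle_n\coloneqq n^{-1}\sum_ig_ig_i'$ with norm $\|\cdot\|_n$.

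Let $\cS_d$ be the set of $d\times p$ matrices with rows of Euclidean length one
and at most $s$ non-zero entries. There are at most $(dp)^s$ supports of size
$s$, so for any constant $a$ the set $\cS_d$ contains a $(pn)^{-a}$-net $\cN_d$
in the Frobenius norm with $\log|\cN_d|=O(\ell)$. We choose $a$ so large that for
$\Theta\in\cS_d$, its nearest net point $\Theta^\circ$, $\|x\|_\infty\le K$ and
$\|f\|_\alpha\le\xi$,
\begin{equation}
\|\Theta x-\Theta^\circ x\|_\infty\le1\qquad\text{and}\qquad
|f(\Theta x)-f(\Theta^\circ x)|\le1/n.\label{eq:net}
\end{equation}

For a positive semi-definite kernel $k$ on $\R^p$ let $(\cH_k,\|\cdot\|_k)$ be its
reproducing kernel Hilbert space. Recall that $\|G\|_{k+k'}^2$ is the minimum of
$\|G_1\|_k^2+\|G_2\|_{k'}^2$ over all decompositions $G=G_1+G_2$. With the
reproducing kernel $k_d$ of $H^\alpha(\R^d)$ and $Q\coloneqq[-B-1,B+1]^d$ we set
\[
k_\Theta(x,x')\coloneqq k_d(\Theta x,\Theta x')\ind_Q(\Theta x)\ind_Q(\Theta x'),
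\qquad\Theta\in\cN_d.
\]
The ball of radius $\xi$ in $\cH_{k_\Theta}$ consists of the functions
$(f\ind_Q)(\Theta\cdot)$ with $\|f\|_\alpha\le\xi$. Below,
$\Lambda_1,\Lambda_2,\Lambda_3$ are sufficiently large constants depending only on
the fixed parameters.

\medskip

On the first half we compute a \emph{pilot estimator} $\tilde F$, defined as a
function $G$ which minimises
\begin{equation}
\|Y-G\|_n^2+\Lambda_1\psi_d\qquad\text{over }d\le D,\ \Theta\in\cN_d,\
\|G\|_{k_\Theta}\le\xi.\label{eq:pilot}
\end{equation}
On the second half we evaluate quadratic forms. For a kernel $k$ and $\lambda>0$
the ridge smoother is
\[
S_\lambda(k)\coloneqq\mathbf k(\mathbf k+\lambda I)^{-1},\qquad
\mathbf k\coloneqq\big(k(\X_i,\X_j)/n\big)_{i,j\le n}.
\]
For a symmetric matrix $A$ and a function $G$ let
\begin{equation}
T(A,G)\coloneqq\langle Y-G,A(Y-G)\rangle_n
-\frac1n\sum_{i=1}^nA_{ii}\big(Y_i-\tilde F(\X_i)\big)^2.\label{eq:T}
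\end{equation}
The second term removes the contribution of the unknown noise variances.

To find a dimension reduction, we check whether adding a second matrix improves
the fit. A matrix $\Theta\in\cN_d$ is \emph{accepted} if
\begin{equation}
T\big(S_{\rho_{d'}}(k_\Theta+k_{\Theta'})-S_{\rho_{d'}}(k_\Theta),0\big)
\le\Lambda_2\rho_{d'}\qquad\text{for all }d\le d'\le D,\ \Theta'\in\cN_{d'}.
\label{eq:accept}
\end{equation}
Let $\hat\Theta$ be an accepted matrix with the smallest number of rows and let
$\hat d$ be this number. If no matrix is accepted, the choice is arbitrary.

Finally, let $\hat F$ be any estimator with $\|\hat F\|_\infty\le C$ which is
computed from the first half, possibly with additional randomisation. With the
kernel $(\hat F\otimes\hat F)(x,x')=\hat F(x)\hat F(x')$ its \emph{risk bound} is
\[
\hat U\coloneqq2\hat{\cE}+2\Lambda_3\rho_D,\qquad\text{where}\qquad
\hat{\cE}\coloneqq\max_{d\le D}\max_{\Theta\in\cN_d}
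T\big(S_{\rho_D}(k_\Theta+\hat F\otimes\hat F),\hat F\big).
\]

\section{Upper and lower bounds\label{sec:results}}

We work under the conditions of \citet[Corollary 5]{steffen2023}, except that less
regularity is required and $\Theta^*\X$ need not have a density.

\begin{assumption}\label{ass:model}~
\begin{enumerate}
\item $\|\X\|_\infty\le K$ and
$\E[|\eps|^j|\X]\le\frac{j!}{2}\sigma^2\Gamma^{j-2}$ a.s.\ for all $j\ge2$.
\item For some $d^*\le D$ the representation \eqref{eq:model} holds with
$\Theta^*\in\cS_{d^*}$, $\|f^*\|_\alpha\le\xi$ and $\|\Theta^*\X\|_\infty\le B$ a.s.
\end{enumerate}
\end{assumption}

We always take $d^*$ minimal and write $\cP_d$ for the set of laws $\P$ of
$(\X,Y)$ which satisfy Assumption~\ref{ass:model} with $d^*\le d$. The same letter
$\P$ is used for the joint law of the sample and of any randomisation.

\begin{thm}\label{thm:upper}
There is a constant $\Lambda$, depending only on the fixed parameters, such that
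for all $n\ge2$ and $\P\in\cP_D$ the following hold with probability at least
$1-1/n$:
\begin{enumerate}
\item[(i)] $\cE(\tilde F)\le\Lambda\psi_{d^*}$,
\item[(ii)] $\hat d\le d^*$ and $\cL(\hat\Theta)\le\Lambda\rho_{d^*}$,
\item[(iii)] $\cE(\hat F)\le\hat U\le3\cE(\hat F)+\Lambda\rho_D$.
\end{enumerate}
\end{thm}

We comment on the three parts and their scope. \textbf{1)} Part (i) is a model
selection bound of a familiar kind, cf.\ \citet{gaiffas2007} for a single index
and fixed $p$. We need it as a tool. \textbf{2)} The first term of $\rho_d$ is at
most $n^{-2\alpha/(2\alpha+d)}$ if $\ell\le n^{d/(2\alpha+d)}$ and at most $\ell/n$
otherwise. Hence $\rho_d\le2\psi_d$, and $\rho_d/\psi_d$ decays polynomially if
$\ell\le n^\beta$ with $\beta<d/(2\alpha+d)$. \textbf{3)} Let
$\Delta_d(\P)\coloneqq\inf_{\Theta\in\R^{d\times p}}\cL(\Theta)$ be the squared
distance of $F$ from all functions of $d$ indices. By (ii), the test
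$\ind\{\hat d>d\}$ has error probability at most $1/n$ both on $\cP_d$ and on
$\{\P\in\cP_D:\Delta_d(\P)>\Lambda\rho_D\}$. \textbf{4)} Part (iii) applies to the
PAC-Bayes estimator of \citet{steffen2023}, which is uniformly bounded, when it is
run on the first half. \textbf{5)} Unlike that estimator, our procedures use $s$ and
$\alpha$, and the constants depend on $D$. They search over exponentially many
matrices and we make no claim of computational efficiency.

\medskip

The main result shows that parts (ii) and (iii) and the test cannot be improved.

\begin{defn}
An estimator $\hat F$ together with a statistic $U$ is \emph{$\delta$-honest} if
$\P(\cE(\hat F)\le U)\ge1-\delta$ for all $\P\in\cP_D$.
\end{defn}

\begin{thm}\label{thm:lower}
Let $\kappa\in(0,1)$. There are $c>0$ and a sequence $\delta_n\to0$, depending only
on $\kappa$ and the fixed parameters, such that the following holds whenever
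$\ell\le n^{1-\kappa}$. All procedures may use the whole sample and may be
randomised.
\begin{enumerate}
\item[(i)] Every estimator $\hat\Theta$ with values in $\R^{D\times p}$ satisfies
\[
\sup_{\P\in\cP_D}\P\big(\cL(\hat\Theta)\ge c\rho_D\big)\ge1-\delta_n.
\]
\end{enumerate}
Moreover, for $1\le d<D$ there is $\P_0\in\cP_d$ with these two properties:
\begin{enumerate}
\item[(ii)] Every test $\Psi$ satisfies
\[
\P_0(\Psi=1)+\sup\big\{\P(\Psi=0):\P\in\cP_D,\ \Delta_{D-1}(\P)\ge c\rho_D\big\}
\ge1-\delta_n.
\]
\item[(iii)] Every $\delta$-honest pair $(\hat F,U)$ satisfies
$\P_0(U\ge c\rho_D)\ge1-2\delta-\delta_n$.
\end{enumerate}
\end{thm}

Applied with $d^*$ in place of $D$, part (i) matches Theorem~\ref{thm:upper}(ii),
even for estimators which know $d^*$ and are not sparse. Since
$\Delta_d\ge\Delta_{D-1}$, part (ii) matches the test above. For risk bounds we
obtain a complete description of when adaptation is possible.

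\begin{cor}\label{cor:window}
Let $1\le d<D$ and $\delta\in(0,1/3)$, and let $s$ and $p$ depend on $n$ such that
$\ell\le n^{1-\kappa}$ for some $\kappa\in(0,1)$ and all large $n$. The following
are equivalent:
\begin{enumerate}
\item[(a)] For some constant $\Lambda'$ and all large $n$ there is a $\delta$-honest
pair $(\hat F,U)$ with $\P(U\le\Lambda'\psi_d)\ge1-\delta$ for all $\P\in\cP_d$.
\item[(b)] The sequence
$\min\big\{\ell\,n^{-\frac{2d-D}{2\alpha+d}},\ \ell^{-1}n^{\frac{D}{2\alpha+D}}\big\}$
is bounded.
\end{enumerate}
\end{cor}

\begin{rem*}
With known directions one compares $n^{-4\alpha/(4\alpha+D)}$ with
$n^{-2\alpha/(2\alpha+d)}$ and arrives at the condition $D\le2d$. Here adaptation
fails in a non-empty window for every $D>d$. For $D<2d$ it is possible, then
impossible and then possible again as the sparsity grows. For instance, if
$\alpha=6$, $d=2$ and $D=3$, the window is $n^{1/14}\ll\ell\ll n^{1/5}$. For $D=2d$
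adaptation already fails for fixed $p$, because $\ell\ge\log n$. If $\ell$ is a power
of $n$ strictly inside the window, then $\rho_D/\psi_d$ grows polynomially, so the
rate of \citet{steffen2023} including its logarithm cannot be certified either.

The laws in the proof of Theorem~\ref{thm:lower} have $\Theta^*$ with orthonormal
rows and $\Theta^*\X$ has a density bounded by one, so these further conditions of
\citet{steffen2023} do not help. Under $\P_0$ the covariates are independent and the
link may be any function of sufficiently small Sobolev norm. If $\kappa>1/2$, which
covers the whole window, the noise can be taken Gaussian with known variance.
\end{rem*}

\section{Proofs\label{sec:proofs}}

We write $\lesssim$ for an inequality up to a constant which depends only on the
fixed parameters and, in the lower bounds, on $\kappa$. An assertion holds
\emph{with high probability} if for every fixed $c_0>0$ it holds with probability at
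least $1-\e^{-c_0\ell}$, where its constants may depend on $c_0$. Any $\e^{O(\ell)}$
such assertions hold simultaneously with high probability. In particular, we may take
union bounds over the nets and over pairs of net points.

Besides the inequalities of Bernstein and Hoeffding we use three known results. The
first is due to \citet{birman1967}, see also \citet[Section 3.3]{edmunds1996}. The
second is the refined Hanson--Wright inequality of \citet{goetze2021} for
sub-exponential variables. The third is the matrix Chernoff bound of
\citet[Theorem 1.1]{tropp2012}.

\begin{lem}\label{lem:known}~
\begin{enumerate}
\item[(a)] For $\alpha>d/2$ the logarithm of the $t$-covering number of the unit ball
of $H^\alpha(\R^d)$ in the supremum norm on $Q$ is $\lesssim t^{-d/\alpha}$, $t>0$.
\item[(b)] Let $\eps_1,\dots,\eps_n$ be independent and centred with
$\E|\eps_i|^j\le\frac{j!}{2}\sigma^2\Gamma^{j-2}$ for $j\ge2$. For a symmetric matrix
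$A$ with rows $A_{i\cdot}$ and $t>0$, with probability at least $1-2\e^{-t}$,
\[
|\eps^\top A\eps-\E\,\eps^\top A\eps|\lesssim t^{1/2}\|A\|_{\mathrm F}
+t\|A\|_{\mathrm{op}}+t^{3/2}\max_i|A_{i\cdot}|+t^2\max_{i,j}|A_{ij}|.
\]
\item[(c)] Let $M_1,\dots,M_n$ be i.i.d.\ positive semi-definite $m\times m$ matrices
with $\E M_i=I$ and $\|M_i\|_{\mathrm{op}}\le R$. Then
$n^{-1}\sum_iM_i\succeq I/2$ with probability at least $1-m\e^{-n/(8R)}$.
\end{enumerate}
\end{lem}

A kernel is \emph{admissible of order $d$} if it equals $k_\Theta+k_{\Theta'}$ or
$k_\Theta+G\otimes G$ for net points $\Theta,\Theta'$ with at most $d$ rows and
$\|G\|_\infty\le C$. It must not depend on the half of the sample on which it is
evaluated. For every kernel $k$ and every vector $g$ the solution of the ridge
regression problem gives
\begin{equation}
J_{k,\lambda}(g)\coloneqq\min_{G\in\cH_k}\big(\|g-G\|_n^2+\lambda\|G\|_k^2\big)
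=\|g\|_n^2-\langle g,S_\lambda(k)g\rangle_n.\label{eq:J}
\end{equation}
The next three lemmata are proved in Section~\ref{sec:aux}.

\begin{lem}\label{lem:smoother}
Let $k$ be admissible of order $d$, let $\lambda\ge\ell/n$, and let
$0\preceq A\preceq S_\lambda(k)$ depend on the half under consideration only through
its covariates. Then $A\preceq I$, $\max_iA_{ii}\lesssim(n\lambda)^{-1}$ and
$\tr A\lesssim1+\lambda^{-d/(2\alpha)}$. With high probability,
\[
\Big|\sum_{i\ne j}A_{ij}\eps_i\eps_j\Big|\lesssim\sqrt{\ell\tr A}+\ell
\qquad\text{and}\qquad\eps^\top A\eps\lesssim\tr A+\ell.
\]
\end{lem}

\begin{lem}\label{lem:isometry}
If $k$ is admissible, then with high probability
$\|G\|^2\lesssim\|G\|_n^2+\frac{\ell}{n}\|G\|_k^2$ for all $G\in\cH_k$.
\end{lem}

\begin{lem}\label{lem:T}
Condition on the first half and suppose that $\cE(\tilde F)\lesssim\psi_d$. On the
second half let $A$ be as in Lemma~\ref{lem:smoother} with $\lambda=\rho_d$. For a
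fixed function $G$ put $q\coloneqq\langle F-G,A(F-G)\rangle_n$. Then with high
probability
\[
|T(A,G)-q|\lesssim\sqrt{q\ell/n}+\rho_d.
\]
\end{lem}

We also note that, by Bernstein's inequality, a fixed function with
$\|G\|_\infty\lesssim1$ satisfies with high probability
\begin{equation}
\big|\|G\|_n^2-\|G\|^2\big|\lesssim\|G\|\sqrt{\ell/n}+\ell/n.\label{eq:bernstein}
\end{equation}

\subsection{Proof of Theorem \ref{thm:upper}}

Since $p,s\ge2$, we have $\e^{-\ell}\le(2n)^{-2}\le(2n+1)^{-1}$ for the size $n$ of
each half. It therefore suffices to prove the claims with high probability. Let
$\Theta^\circ\in\cN_{d^*}$ be the net point nearest to $\Theta^*$ and
$F^\circ\coloneqq(f^*\ind_Q)(\Theta^\circ\cdot)$. By \eqref{eq:net},
\begin{equation}
\|F^\circ\|_{k_{\Theta^\circ}}\le\xi\qquad\text{and}\qquad
|F(\X)-F^\circ(\X)|\le1/n\quad\text{a.s.}\label{eq:Fcirc}
\end{equation}

\emph{Part (i).} We work on the first half. For $\Theta\in\cN_d$ put
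$k=k_\Theta+F\otimes F$ and $S=S_{\psi_d}(k)$. As
$\psi_d^{-d/(2\alpha)}\le n\psi_d$, Lemma~\ref{lem:smoother} gives
$\langle\eps,S\eps\rangle_n\lesssim\psi_d$, simultaneously for all $d$ and $\Theta$.
By \eqref{eq:J} with $g=\eps$, every $G'\in\cH_k$ satisfies
\[
2\langle\eps,G'\rangle_n\le\|G'\|_n^2+\psi_d\|G'\|_k^2+\langle\eps,S\eps\rangle_n.
\]
For a candidate $G$ in \eqref{eq:pilot} we have $\|G-F\|_k^2\le\xi^2+1$. Taking
$G'=\pm(G-F)/2$ and $\Lambda_1$ large enough, we get
$2|\langle\eps,G-F\rangle_n|\le\frac12\|G-F\|_n^2+\Lambda_1\psi_d$ and thus
\[
\tfrac12\|G-F\|_n^2\le\|Y-G\|_n^2-\|\eps\|_n^2+\Lambda_1\psi_d
\le\tfrac32\|G-F\|_n^2+2\Lambda_1\psi_d.
\]
Comparing $\tilde F$ with $F^\circ$ yields $\|\tilde F-F\|_n^2\lesssim\psi_{d^*}$.
Lemma~\ref{lem:isometry}, applied to all the kernels $k$, gives (i). From now on we
condition on $\hat F$ and on a first half for which (i) holds. Then
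Lemma~\ref{lem:T} is available for every order $d\ge d^*$.

\emph{Part (ii).} Let $A$ be the matrix in \eqref{eq:accept} and
$\lambda=\rho_{d'}$. By \eqref{eq:J},
\[
\langle g,Ag\rangle_n=J_{k_\Theta,\lambda}(g)-J_{k_\Theta+k_{\Theta'},\lambda}(g)\ge0,
\]
so $0\preceq A\preceq S_\lambda(k_\Theta+k_{\Theta'})$. Write
$q=\langle F,AF\rangle_n$. By Lemma~\ref{lem:T} there is a constant $C_1$, not
depending on $\Lambda_2$, such that with high probability
\begin{equation}
\tfrac12q-C_1\lambda\le T(A,0)\le\tfrac32q+C_1\lambda\label{eq:twosided}
\end{equation}
for all pairs $(\Theta,\Theta')$ in \eqref{eq:accept} with $d'\ge d^*$.

For $\Theta=\Theta^\circ$ we have
$q\le J_{k_{\Theta^\circ},\lambda}(F)\le(1+\xi^2)\lambda$ by \eqref{eq:Fcirc}. Hence
$\Theta^\circ$ is accepted if $\Lambda_2\ge\frac32(1+\xi^2)+C_1$, and
$\hat d\le d^*$. Consequently, $\hat\Theta$ has passed the comparison with
$\Theta'=\Theta^\circ$ at $\lambda=\rho_{d^*}$. For this pair \eqref{eq:twosided} gives
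$q\lesssim\lambda$, and therefore
\[
J_{k_{\hat\Theta},\lambda}(F)=q+J_{k_{\hat\Theta}+k_{\Theta^\circ},\lambda}(F)
\le q+(1+\xi^2)\lambda\lesssim\lambda.
\]
So there is $G\in\cH_{k_{\hat\Theta}}$ with $\|F^\circ-G\|_n^2\lesssim\lambda$ and
$\|G\|_{k_{\hat\Theta}}\lesssim1$. Lemma~\ref{lem:isometry}, applied to all kernels
$k_\Theta+k_{\Theta^\circ}$, shows $\|F^\circ-G\|^2\lesssim\lambda$. As $G$ is a
function of $\hat\Theta x$, we conclude that $\cL(\hat\Theta)\lesssim\rho_{d^*}$.

\emph{Part (iii).} Put $g=F-\hat F$ and
$q_\Theta=\langle g,S_{\rho_D}(k_\Theta+\hat F\otimes\hat F)g\rangle_n$. Always
$q_\Theta\le\|g\|_n^2$. Inserting $F^\circ-\hat F$ in \eqref{eq:J} shows
$q_{\Theta^\circ}\ge\|g\|_n^2-(2+\xi^2)\rho_D$. By Lemma~\ref{lem:T},
\[
\big|\hat{\cE}-\|g\|_n^2\big|\lesssim\|g\|_n\sqrt{\ell/n}+\rho_D.
\]
Together with \eqref{eq:bernstein} and $\ell/n\le\rho_D$ this gives
$|\hat{\cE}-\cE(\hat F)|\le\frac12\cE(\hat F)+\Lambda_3\rho_D$ for large $\Lambda_3$.
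Hence $\cE(\hat F)\le\hat U\le3\cE(\hat F)+4\Lambda_3\rho_D$.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

Now $n$ is the full sample size. We may assume that it exceeds a constant, since
$\delta_n=1$ is allowed for small $n$. All limits below are uniform in $s$ and $p$. Put
\[
\lambda\coloneqq\rho_D,\qquad h\coloneqq\lambda^{1/(2\alpha)},\qquad
\eta\coloneqq h^{1/4}.
\]
Because $\lambda\le2(n^{-2\alpha/(2\alpha+D)}+n^{-\kappa})$, these numbers decay
polynomially in $n$. We fix an integer $r\ge3$ with $h^r\le n^{-16}$ for large $n$.

\emph{The law $\P_0$.} Let $\X=(Z,W)$ have independent coordinates, where $Z$ is uniform
on $[-1,1]^D$ and each of the $p-D$ coordinates of $W$ is distributed as the mean of $r$
independent uniform variables on $[-1,1]$. Let
\[
Y=F_0(\X)+\varsigma\zeta,\qquad\varsigma\coloneqq(\sigma\wedge\Gamma)/2,
\]
with an independent uniform sign $\zeta$. For (i) we take $F_0=0$. For (ii) and (iii) we
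take $F_0(z,w)=f_0(z_2,\dots,z_{d+1})$, where $\|f_0\|_\alpha$ is at most a sufficiently
small constant. Then $\P_0\in\cP_d$. In both cases $F_0$ does not depend on $z_1$. We
write $\E_0$ and $\langle\cdot,\cdot\rangle_0$ for the expectation and the inner product
under $\P_0$.

\emph{Random directions.} Let $m\coloneqq s-D$ and choose $m$ disjoint blocks of
$N\coloneqq\lfloor(p-D)/m\rfloor$ coordinates of $W$. A random vector $u\in\R^{p-D}$ is
generated as follows. Independently in each block, pick one coordinate uniformly and give
it a value which is uniform on $\{j\eta/\sqrt m:1\le j\le\lfloor1/\eta\rfloor\}$. All other
entries are zero, so $|u|\le1$. We call $u$ and $u'$ \emph{close} if they agree on at least
$m/2$ blocks. If they are not close, then
\begin{equation}
\text{at least $m/2$ entries of $u-u'$ have modulus at least $\eta/\sqrt m$.}
\label{eq:far}
\end{equation}
Two independent copies agree on a given block with probability at most $2\eta/N$. Hence,
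for a constant $c_1>0$,
\begin{equation}
\Pr(u,u'\text{ are close})\le2^m(2\eta/N)^{m/2}=(8\eta/N)^{m/2}\le\e^{-c_1\ell}.
\label{eq:close}
\end{equation}
The last step uses $m\ge s/(D+1)$ and $\log(N/(8\eta))\gtrsim\log(pn)$. The latter follows
from the polynomial decay of $\eta$ if $p\le n^2$, and from $N\ge p/(2s)\ge\sqrt p/2$
otherwise.

\emph{Random links.} Choose $\chi\in C^\infty(\R^D)$, supported in the ball of radius $1/5$
around zero, such that $\phi\coloneqq\partial_1^r\chi$ has $\|\phi\|_{L^2}=1$. Let
$y_1,\dots,y_M$ be the points of $h\Z^D\cap[-1/4,1/4]^D$, so that $M\asymp h^{-D}$. For
uniform signs $\omega\in\{-1,1\}^M$, independent of $u$, and a small constant
$\gamma\in(0,1)$ set
\[
g_\omega(y)\coloneqq\gamma h^\alpha\sum_{j=1}^M\omega_j\phi\Big(\frac{y-y_j}{h}\Big).
\]
The summands have disjoint supports. Thus $\|g_\omega\|_{H^i}\lesssim\gamma h^{\alpha-i}$
for $i\in\{0,\lceil\alpha\rceil\}$, and by interpolation
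\begin{equation}
\|g_\omega\|_\alpha\lesssim\gamma,\qquad
\|g_\omega\|_\infty\lesssim\gamma\sqrt\lambda,\qquad
V\coloneqq2^{-D}\|g_\omega\|_{L^2}^2\asymp\gamma^2\lambda,\label{eq:g}
\end{equation}
where $V$ does not depend on $\omega$.

\emph{The alternatives.} With the first unit vector $e_1\in\R^D$ let
\[
G_{u,\omega}(z,w)\coloneqq g_\omega\big(z+\eta(u^\top w)e_1\big)\ind_{E_u}(w),\qquad
E_u\coloneqq\{w:\eta|u^\top w|\le1/4\}.
\]
This function vanishes unless $z\in[-3/4,3/4]^D$, and Hoeffding's inequality gives
\begin{equation}
\P_0(W\notin E_u)\le2\exp\big(-1/(32\eta^2)\big)\le n^{-2}.\label{eq:tail}
\end{equation}
Let $\Q_{u,\omega}$ have the density $1+\zeta G_{u,\omega}(\X)/\varsigma$ with respect to
$\P_0$, which is positive for large $n$. Let $\P_{u,\omega}$ be $\Q_{u,\omega}$ conditioned
on $W\in E_u$. By \eqref{eq:tail}, the corresponding laws of the sample differ by at most
$1/n$ in total variation.

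We check that $\P_{u,\omega}\in\cP_D$. The regression function is $F_0+G_{u,\omega}$ and
$|\eps|\le2\varsigma=\sigma\wedge\Gamma$. Put $\nu=(1+\eta^2|u|^2)^{1/2}\in[1,2]$. The matrix
$\Theta$ with rows $(e_1,\eta u)/\nu,(e_2,0),\dots,(e_D,0)$ has orthonormal rows and $s$
non-zero entries. Under $\P_{u,\omega}$ we have $\|\Theta\X\|_\infty\le5/4$, and $\Theta\X$
has a density bounded by $\nu2^{-D}\le1$. A link function is
\[
y\mapsto g_\omega(\nu y_1,y_2,\dots,y_D)
+f_0(y_2,\dots,y_{d+1})\chi_0(y_1,y_{d+2},\dots,y_D),
\]
where $\chi_0$ is a fixed smooth compactly supported function equal to one on
$[-2,2]^{D-d}$, and the second term is absent if $F_0=0$. Its Sobolev norm is
$\lesssim\gamma+\|f_0\|_\alpha$ and hence at most $\xi$ if these two numbers are small.

Let $L_u$ be the likelihood ratio of the sample under $\Q_{u,\omega}$ with respect to $\P_0$,
averaged over $\omega$. Let $\cL_{u,\omega}$ be the loss $\cL$ under $\P_{u,\omega}$. The
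following two lemmata express that the alternatives are hard to detect, but need different
dimension reductions.

\begin{lem}\label{lem:moment}
There is a constant $C_2$, not depending on $\gamma$, such that
$\E_0[L_uL_{u'}]\le\exp(C_2\gamma^2\ell)$ for all $u,u'$, and
$\E_0[L_uL_{u'}]\le\exp(C_2/n)$ if $u$ and $u'$ are not close.
\end{lem}

\begin{lem}\label{lem:separation}
If $\Theta$ has fewer than $D$ rows, then $\cL_{u,\omega}(\Theta)\ge V/8$ for all $u,\omega$.
If $\Theta\in\R^{D\times p}$, then any two elements of
\[
\Omega(\Theta)\coloneqq\{u:\cL_{u,\omega}(\Theta)<V/8\text{ for some }\omega\}
\]
are close.
\end{lem}

We fix $\gamma$ so small that in addition $C_2\gamma^2\le c_1/4$, and then $c>0$ such that
$c\lambda\le V/8$.

\emph{Part (i).} By Lemma~\ref{lem:separation} and \eqref{eq:close},
$\Pr(u\in\Omega(\Theta))\le\e^{-c_1\ell/2}$ for every fixed $\Theta$. The Cauchy--Schwarz
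inequality and Lemma~\ref{lem:moment} yield
\begin{align*}
\E_{u,\omega}\,\P_{u,\omega}\big(\cL_{u,\omega}(\hat\Theta)<c\lambda\big)
&\le\frac1n+\E_u\E_0\big[L_u\ind\{u\in\Omega(\hat\Theta)\}\big]\\
&\le\frac1n+\big(\e^{c_1\ell/4}\e^{-c_1\ell/2}\big)^{1/2},
\end{align*}
where $\E_u$ and $\E_{u,\omega}$ average over the random parameters. The right-hand side tends
to zero since $\ell\ge\log n$.

\emph{Part (ii).} By Lemma~\ref{lem:moment} and \eqref{eq:close},
\[
\E_0\big[(\E_uL_u-1)^2\big]\le\e^{C_2/n}-1+\e^{-c_1\ell+c_1\ell/4}\to0.
\]
Hence the mixture $\overline{\P}$ of the sample laws under the $\P_{u,\omega}$ satisfies
\begin{equation}
\sup_{\mathcal A}|\overline{\P}(\mathcal A)-\P_0(\mathcal A)|\le\delta_n\label{eq:tv}
\end{equation}
for a suitable $\delta_n\to0$. Lemma~\ref{lem:separation} gives
$\Delta_{D-1}(\P_{u,\omega})\ge c\lambda$, and (ii) follows.

\emph{Part (iii).} Let $\|\cdot\|_0$ and $\|\cdot\|_u$ be the $L^2$-norms of the designs under
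$\P_0$ and $\P_{u,\omega}$. Then $\|\cdot\|_u^2\le2\|\cdot\|_0^2$ by \eqref{eq:tail}, and
$\|G_{u,\omega}\|_u^2=V$. On the event
$\mathcal A\coloneqq\{\|\hat F-F_0\|_0^2\le U<c\lambda\}$ we therefore have, for all $u,\omega$,
\[
\|\hat F-F_0-G_{u,\omega}\|_u^2\ge\big(\sqrt V-\sqrt{V/4}\big)^2=V/4>U.
\]
Honesty implies $\overline{\P}(\mathcal A)\le\delta$, so $\P_0(\mathcal A)\le\delta+\delta_n$
by \eqref{eq:tv}. Honesty under $\P_0$ now gives
$\P_0(U<c\lambda)\le2\delta+\delta_n$.\hfill$\square$

\subsection{Proof of Corollary \ref{cor:window}}

Elementary algebra gives
\[
\Big(\frac{\sqrt\ell}{n}\Big)^{\frac{4\alpha}{4\alpha+D}}
=n^{-\frac{2\alpha}{2\alpha+d}}
\Big(\ell\,n^{-\frac{2d-D}{2\alpha+d}}\Big)^{\frac{2\alpha}{4\alpha+D}}
=\frac{\ell}{n}\Big(\ell^{-1}n^{\frac{D}{2\alpha+D}}\Big)^{\frac{2\alpha+D}{4\alpha+D}}.
\]
So (b) is equivalent to $\rho_D=O(\psi_d)$. In this case Theorem~\ref{thm:upper} with
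$\hat F=\tilde F$ gives (a). Conversely, assume (a). By Theorem~\ref{thm:lower}(iii), the event
$\{c\rho_D\le U\le\Lambda'\psi_d\}$ has $\P_0$-probability at least $1-3\delta-\delta_n$, which
is positive for large $n$. Hence $\rho_D=O(\psi_d)$.\hfill$\square$

\subsection{Proofs of auxiliary lemmata\label{sec:aux}}

\begin{proof}[Proof of Lemma \ref{lem:smoother}]
We have $S_\lambda(k)\preceq I$, $S_\lambda(k)\preceq\mathbf k/\lambda$ and $k(x,x)\lesssim1$.
This proves the first two claims.

Let $\Theta$ have $d'\le d$ rows and let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of the matrix
$\mathbf k$ belonging to $k_\Theta$. Evaluated on the sample, the unit ball of $\cH_{k_\Theta}$
is an ellipsoid with semi-axes $\sqrt{\mu_j}$ with respect to $\|\cdot\|_n$. If $\mu_j>0$, it
contains a $j$-dimensional ball of radius $\sqrt{\mu_j}$, whose covering number at half this
radius is at least $2^j$. Lemma~\ref{lem:known}(a) thus gives $\mu_j\lesssim j^{-2\alpha/d'}$,
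whatever the design points are. As $2\alpha>d'$,
\[
\tr S_\lambda(k_\Theta)\le\sum_j\min\{1,\mu_j/\lambda\}\lesssim1+\lambda^{-d/(2\alpha)}.
\]
Also $\tr S_\lambda(G\otimes G)\le1$. The trace of the smoother is subadditive in the kernel,
because $\tr\mathbf k_1(\mathbf k_1+\mathbf k_2+\lambda I)^{-1}
\le\tr\mathbf k_1(\mathbf k_1+\lambda I)^{-1}$. This proves the bound on $\tr A$.

From $0\preceq A\preceq I$ and $n\lambda\ge\ell$ we obtain
\[
\|A\|_{\mathrm F}^2\le\tr A,\qquad\|A\|_{\mathrm{op}}\le1,\qquad
|A_{i\cdot}|^2\le A_{ii}\lesssim1/\ell,\qquad
|A_{ij}|\le\sqrt{A_{ii}A_{jj}}\lesssim1/\ell.
\]
The same four bounds hold for $A$ with its diagonal deleted. We apply Lemma~\ref{lem:known}(b) to
both matrices, conditionally on the covariates and with $t$ a multiple of $\ell$. The deviations
are $\lesssim\sqrt{\ell\tr A}+\ell$. The conditional mean is at most $\sigma^2\tr A$ for $A$ and
zero for its off-diagonal part.
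\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:isometry}]
Project $f\in H^\alpha(\R^d)$ orthogonally onto the span of the functions $k_d(y,\cdot)$, where $y$
runs through a grid in $Q$. The residual vanishes on the grid and has norm at most $\|f\|_\alpha$.
By H\"older continuity it is $\lesssim\|f\|_\alpha/n$ on $Q$ for a grid of polynomial size in $n$.
Doing this for each summand of $k$ of the form $k_\Theta$, we find a subspace
$\mathcal V\subseteq\cH_k$ of dimension $\e^{O(\ell)}$ such that every $G\in\cH_k$ has an
approximant $G_0\in\mathcal V$ with $\|G_0\|_k\le\|G\|_k$ and
$\|G-G_0\|_\infty\lesssim\|G\|_k/n$. It thus suffices to treat $G\in\mathcal V$.

Let $\tau=a'\ell/n$ with a large constant $a'$. If $\tau\ge1$, the claim follows from
$\|G\|_\infty\lesssim\|G\|_k$. Otherwise the quadratic forms $G\mapsto G(\X_i)^2+\tau\|G\|_k^2$ are
bounded by $R$ times their mean $\|G\|^2+\tau\|G\|_k^2$, where $R\lesssim1/\tau$ with a constant
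not depending on $a'$. Lemma~\ref{lem:known}(c), in a basis which is orthonormal for the mean form,
gives
\[
\|G\|^2\le2\|G\|_n^2+\tau\|G\|_k^2\qquad\text{for all }G\in\mathcal V
\]
with probability at least $1-\dim(\mathcal V)\e^{-n/(8R)}$. Since $n/R\gtrsim a'\ell$, the claim
follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:T}]
With $g=F-G$ and $b=F-\tilde F$, expanding \eqref{eq:T} gives
\[
n\big(T(A,G)-q\big)=2g^\top A\eps+\sum_{i\ne j}A_{ij}\eps_i\eps_j
-2\sum_iA_{ii}b_i\eps_i-\sum_iA_{ii}b_i^2.
\]
We treat the four terms in turn. We have $|Ag|^2\le nq$ and
$(Ag)_i^2\le A_{ii}nq\lesssim nq/\ell$. Bernstein's inequality, conditionally on the covariates,
yields
\[
|g^\top A\eps|\lesssim\sqrt\ell\,|Ag|+\ell\|Ag\|_\infty\lesssim\sqrt{nq\ell}.
\]
The definition of $\rho_d$ implies $\sqrt\ell\,\rho_d^{-d/(4\alpha)}\le n\rho_d$. So by
Lemma~\ref{lem:smoother} the second term is $\lesssim\sqrt{\ell\tr A}+\ell\lesssim n\rho_d$ in
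modulus. Bernstein's inequality gives the same bound for the third term, since $b$ is a fixed bounded
function and $0\le A_{ii}\le1$.

Finally, $\|b\|_n^2\lesssim\psi_d$ by \eqref{eq:bernstein}, and therefore
$\sum_iA_{ii}b_i^2\lesssim\psi_d/\rho_d$. As $\ell\ge1$ and
$\frac{4\alpha-d}{4\alpha+d}\le\frac{2\alpha}{2\alpha+d}$,
\[
n\rho_d^2\ge n^{-\frac{4\alpha-d}{4\alpha+d}}+\frac{\ell^2}{n}\ge\psi_d.
\]
Hence the fourth term is $\lesssim n\rho_d$ as well.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:moment}]
Write $G=G_{u,\omega}$ and $G'=G_{u',\omega'}$ with independent $\omega,\omega'$. Then
\begin{equation}
\E_0[L_uL_{u'}]=\E_{\omega,\omega'}\big(1+\langle G,G'\rangle_0/\varsigma^2\big)^n
\le\E_{\omega,\omega'}\exp\big(n\langle G,G'\rangle_0/\varsigma^2\big).\label{eq:second}
\end{equation}
Each of $G$ and $G'$ is a signed sum of $M$ functions with disjoint supports and squared norms at most
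$V/M$. Hence $\langle G,G'\rangle_0=(V/M)\,\omega^\top\Sigma\omega'$ for a matrix
$\Sigma=\Sigma(u,u')$ with $\|\Sigma\|_{\mathrm{op}}\le1$. Put $t=nV/(M\varsigma^2)$. The right-hand
side of \eqref{eq:second} is at most $\e^{tM}$. Averaging over $\omega'$ first shows that it is also
at most $\E_\omega\exp(t^2|\Sigma^\top\omega|^2/2)\le\e^{t^2M/2}$. By \eqref{eq:g},
\[
\min\{tM,t^2M\}\lesssim\gamma^2\min\{n\lambda,\ n^2\lambda^{2+D/(2\alpha)}\}\lesssim\gamma^2\ell,
\]
where we use the first entry of the minimum if $\ell/n$ is the larger term in $\rho_D$, and the second
entry otherwise. This proves the first claim.

Now let $u,u'$ not be close and put $v=u-u'$. Integrating out $Z$ gives
\[
\langle G,G'\rangle_0=2^{-D}\,\E_0\Big[\ind_{E_u\cap E_{u'}}(W)\int_{\R^D}
g_\omega\big(y+\eta(v^\top W)e_1\big)g_{\omega'}(y)\dd y\Big].
\]
By \eqref{eq:tail}, dropping the indicator causes an error $\lesssim n^{-2}$. Plancherel's theorem then
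yields
\begin{equation}
|\langle G,G'\rangle_0|\lesssim n^{-2}
+\int_{\R^D}|\mathcal Fg_\omega(x)|\,|\mathcal Fg_{\omega'}(x)|\,|\varphi(x_1)|\dd x,\qquad
\varphi(x_1)\coloneqq\E_0\,\e^{\mathrm ix_1\eta v^\top W}.\label{eq:plancherel}
\end{equation}
Each coordinate of $W$ has the characteristic function $y\mapsto(\sin(y/r)/(y/r))^r$. Using
$(\sin y/y)^2\le(1+y^2/3)^{-1}$, \eqref{eq:far} and Bernoulli's inequality, we get
\[
|\varphi(x_1)|\le\Big(1+\frac{x_1^2\eta^4}{3r^2m}\Big)^{-rm/4}
\le\Big(1+\frac{x_1^2\eta^4}{3r^2}\Big)^{-r/4}\lesssim\eta^{r/2}
\qquad\text{for }|x_1|\ge\eta^{-3}.
\]
For the remaining frequencies note that $g_\omega=h^r\partial_1^r\bar g_\omega$, where $\bar g_\omega$
is defined like $g_\omega$ with $\chi$ in place of $\phi$. Thus
$|\mathcal Fg_\omega(x)|\le\eta^r|\mathcal F\bar g_\omega(x)|$ for $|x_1|\le\eta^{-3}$. The functions
$g_\omega,g_{\omega'},\bar g_\omega$ are bounded in $L^2$, so the integral in \eqref{eq:plancherel} is
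$\lesssim\eta^{r/2}=h^{r/8}\le n^{-2}$. The second claim now follows from \eqref{eq:second}.
\end{proof}

To obtain the Gaussian version mentioned in Section~\ref{sec:results}, use
$\mathrm N(0,\varsigma^2)$ noise under $\P_0$ and $\Q_{u,\omega}$. The $n$-th power in
\eqref{eq:second} becomes
$(\E_0\,\e^{GG'/\varsigma^2})^n\le\exp(n\langle G,G'\rangle_0/\varsigma^2+O(n\lambda^2))$ by
\eqref{eq:g}. If $\kappa>1/2$, then $n\lambda^2\to0$ because $\alpha>D/2$. Both bounds of
Lemma~\ref{lem:moment} then change by a factor $1+o(1)$ only, and the rest of
Section~\ref{sec:lower} is unaffected.

\begin{proof}[Proof of Lemma \ref{lem:separation}]
For $x_*=(z_*,w_*)\in\R^D\times\R^{p-D}$ put $y_u(x_*)\coloneqq z_*+\eta(u^\top w_*)e_1$. We first
show that, for large $n$,
\begin{equation}
\Theta x_*=0,\quad|y_u(x_*)|=h/2,\quad|w_*|\le2\eta^2\qquad\Longrightarrow\qquad
\cL_{u,\omega}(\Theta)\ge V/8\text{ for all }\omega.\label{eq:shift}
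\end{equation}
The density of a coordinate of $W$ under $\P_0$ is continuously differentiable, positive on $(-1,1)$,
and vanishes to order $r-1\ge2$ at $\pm1$. It thus has finite Fisher information. By independence, the
Hellinger distance between $W$ and $W+w_*$, and hence their total variation distance, is
$\lesssim|w_*|$ with a constant not depending on $p$. Let $q_u$ be the density of $W$ under
$\P_{u,\omega}$ and $q_*(w)\coloneqq\min\{q_u(w),q_u(w+w_*)\}$. With \eqref{eq:tail} we obtain
$\int q_*\ge1/2$. Define
\[
\mu(\mathrm dz,\mathrm dw)\coloneqq2^{-D}\ind_{[-3/4,3/4]^D}(z)\,q_*(w)\dd z\dd w.
\]
Since $|z_*|\le h/2+2\eta^3\le1/4$, both $\mu$ and its translate by $x_*$ are bounded above by the law
of $\X$ under $\P_{u,\omega}$.

Write $G=G_{u,\omega}$ and $F=F_0+G$, and let $V_*\coloneqq\int G^2\dd\mu=V\int q_*\ge V/2$. Two points
in the support of $g_\omega$ have distance at most $2h/5$ or at least $3h/5$. Therefore
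$G(x)G(x+x_*)=0$ for all $x$. Moreover, $F_0(x)-F_0(x+x_*)$ does not depend on $z_1$, while $G$
integrates to zero in $z_1$. Consequently,
\[
V_*=\int G(x)\big(F(x)-F(x+x_*)\big)\,\mu(\mathrm dx).
\]
Any function $g(\Theta\cdot)$ is invariant under translation by $x_*$, so we may replace $F$ by
$F-g(\Theta\cdot)$ in this identity. The Cauchy--Schwarz inequality gives
$V_*\le2\sqrt{V_*}\,\|F-g(\Theta\cdot)\|_u$. Hence $\|F-g(\Theta\cdot)\|_u^2\ge V_*/4\ge V/8$, which is
\eqref{eq:shift}.

If $\Theta$ has fewer than $D$ rows, its kernel contains a vector $(z_*,0)$ of length $h/2$, and
\eqref{eq:shift} gives the first claim. Now let $\Theta\in\R^{D\times p}$, let $u,u'$ not be close and
put $v=u-u'$. The $(D+1)$-dimensional space $\R^D\times\R v$ contains a non-zero vector
$x_*=(z_*,w_*)$ with $\Theta x_*=0$. We have
\[
|y_u(x_*)-y_{u'}(x_*)|=\eta|v||w_*|,
\]
so $y_u(x_*)$ and $y_{u'}(x_*)$ cannot both vanish. Rescale $x_*$ such that the longer of the two has
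length $h/2$. Then $\eta|v||w_*|\le h=\eta^4$, and $|v|\ge\eta/\sqrt2$ by \eqref{eq:far}. Thus
$|w_*|\le2\eta^2$, and \eqref{eq:shift} shows that $u$ or $u'$ lies outside $\Omega(\Theta)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Alquier \& Biau(2013)]{alquier2013}
Alquier, P. \& Biau, G. (2013). Sparse single-index model.
\emph{Journal of Machine Learning Research}, 14, 243--280.

\bibitem[Birman \& Solomjak(1967)]{birman1967}
Birman, M.~S. \& Solomjak, M.~Z. (1967). Piecewise-polynomial approximations of functions
of the classes $W_p^\alpha$. \emph{Mathematics of the USSR-Sbornik}, 2, 295--317.

\bibitem[Bull \& Nickl(2013)]{bull2013}
Bull, A.~D. \& Nickl, R. (2013). Adaptive confidence sets in $L^2$.
\emph{Probability Theory and Related Fields}, 156, 889--919.

\bibitem[Dalalyan et~al.(2008)]{dalalyan2008}
Dalalyan, A.~S., Juditsky, A. \& Spokoiny, V. (2008). A new algorithm for estimating the
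effective dimension-reduction subspace. \emph{Journal of Machine Learning Research}, 9,
1647--1678.

\bibitem[Edmunds \& Triebel(1996)]{edmunds1996}
Edmunds, D.~E. \& Triebel, H. (1996). \emph{Function Spaces, Entropy Numbers, Differential
Operators}. Cambridge University Press.

\bibitem[Fan \& Li(1996)]{fan1996}
Fan, Y. \& Li, Q. (1996). Consistent model specification tests: omitted variables and
semiparametric functional forms. \emph{Econometrica}, 64, 865--890.

\bibitem[Ga\"iffas \& Lecu\'e(2007)]{gaiffas2007}
Ga\"iffas, S. \& Lecu\'e, G. (2007). Optimal rates and adaptation in the single-index model
using aggregation. \emph{Electronic Journal of Statistics}, 1, 538--573.

\bibitem[G\"otze et~al.(2021)]{goetze2021}
G\"otze, F., Sambale, H. \& Sinulis, A. (2021). Concentration inequalities for polynomials in
$\alpha$-sub-exponential random variables. \emph{Electronic Journal of Probability}, 26,
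no.~48.

\bibitem[Hoffmann \& Lepski(2002)]{hoffmann2002}
Hoffmann, M. \& Lepski, O. (2002). Random rates in anisotropic regression.
\emph{The Annals of Statistics}, 30, 325--396.

\bibitem[Hristache et~al.(2001)]{hristache2001}
Hristache, M., Juditsky, A., Polzehl, J. \& Spokoiny, V. (2001). Structure adaptive approach
for dimension reduction. \emph{The Annals of Statistics}, 29, 1537--1566.

\bibitem[Ingster \& Lepski(2003)]{ingsterlepski2003}
Ingster, Yu.~I. \& Lepski, O. (2003). Multichannel nonparametric signal detection.
\emph{Mathematical Methods of Statistics}, 12, 247--275.

\bibitem[Ingster \& Stepanova(2014)]{ingster2014}
Ingster, Yu.~I. \& Stepanova, N. (2014). Adaptive variable selection in nonparametric sparse
regression. \emph{Journal of Mathematical Sciences}, 199, 184--201.

\bibitem[Ingster \& Suslina(2003)]{ingster2003}
Ingster, Yu.~I. \& Suslina, I.~A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under
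Gaussian Models}. Springer.

\bibitem[Lepski \& Serdyukova(2014)]{lepski2014}
Lepski, O. \& Serdyukova, N. (2014). Adaptive estimation under single-index constraint in a
regression model. \emph{The Annals of Statistics}, 42, 1--28.

\bibitem[Li(1991)]{li1991}
Li, K.-C. (1991). Sliced inverse regression for dimension reduction.
\emph{Journal of the American Statistical Association}, 86, 316--327.

\bibitem[Nickl \& van~de Geer(2013)]{nickl2013}
Nickl, R. \& van~de Geer, S. (2013). Confidence sets in sparse regression.
\emph{The Annals of Statistics}, 41, 2852--2876.

\bibitem[Robins \& van~der Vaart(2006)]{robins2006}
Robins, J. \& van~der Vaart, A. (2006). Adaptive nonparametric confidence sets.
\emph{The Annals of Statistics}, 34, 229--253.

\bibitem[Serdyukova(2026)]{serdyukova2026}
Serdyukova, N. (2026). Pointwise minimax lower bounds under a multi-index constraint: the price
of an unknown orientation. arXiv:2610.19208.

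\bibitem[Shang \& Cheng(2013)]{shang2013}
Shang, Z. \& Cheng, G. (2013). Local and global asymptotic inference in smoothing spline models.
\emph{The Annals of Statistics}, 41, 2608--2638.

\bibitem[Steffen(2023)]{steffen2023}
Steffen, M.~F. (2023). PAC-Bayes bounds for high-dimensional multi-index models with unknown
active dimension. arXiv:2303.13474.

\bibitem[Stute \& Zhu(2005)]{stute2005}
Stute, W. \& Zhu, L.-X. (2005). Nonparametric checks for single-index models.
\emph{The Annals of Statistics}, 33, 1048--1083.

\bibitem[Tropp(2012)]{tropp2012}
Tropp, J.~A. (2012). User-friendly tail bounds for sums of random matrices.
\emph{Foundations of Computational Mathematics}, 12, 389--434.

\bibitem[Xia et~al.(2002)]{xia2002}
Xia, Y., Tong, H., Li, W.~K. \& Zhu, L.-X. (2002). An adaptive estimation of dimension reduction
space. \emph{Journal of the Royal Statistical Society, Series B}, 64, 363--410.

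\end{thebibliography}
\end{document}
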